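# The Cost of Continuity in Penalized Generalized Estimating Equations for Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For unpenalized generalized estimating equations (GEE), the best working covariance is the true one. We show that this can fail once the estimate must be sparse and continuous in the data. We consider balanced Gaussian linear models, with a nonrandom coordinatewise penalty and a nonrandom working covariance shared by all clusters.

Take orthonormal designs with $d$ predictors and at least $2d$ clusters, and continuous estimators that select nothing under the global null with probability at least $1-\alpha\ge 1/2$. For $s$ active predictors ($s$ even, $s\le d/2$), the minimax Mahalanobis risk in this class is asymptotic to $2Ks\log(d/\alpha)$ as $d/\alpha\to\infty$. Here $K=(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, and $\kappa$ is the condition number of the true covariance $\Sigma$. The LASSO with working covariance $\Sigma^{1/2}$ attains this value. The true covariance and working independence each have a constant of at least $(\kappa+1)/2$.

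We also let the number $n$ and size $J$ of exchangeable clusters grow, with $d$ fixed and stable design moments. If the time-varying predictors are collinear within clusters, a continuous estimator using the true correlation can select consistently only when $J=o(n)$. A working correlation of order slightly above $J^{-1/2}$ makes SCAD continuous, oracle and efficient however fast $J$ grows.

## 1 Introduction

The GEE method of Liang and Zeger (1986) weights clustered observations by a working covariance matrix. Any choice gives valid estimates, and the true covariance gives the most precise ones. Penalized GEE (Fu, 2003; Dziak and Li, 2006; Wang, Zhou, and Qu, 2012) adds a penalty such as the LASSO (Tibshirani, 1996) or SCAD (Fan and Li, 2001). Much of its appeal is that it deletes predictors while remaining a continuous function of the data.

Dziak and Li (2006, Section 3.4) noticed that clustering puts this continuity at risk. The SCAD penalty must be multiplied by a sample size $k_n$, and a poor choice can make the estimate discontinuous. They weighed the number of subjects $n$ against the number of observations $N$, and recommended $N$.

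Their discussion suggests a prior question: is there a correct scale at all? Under the true correlation, within-subject contrasts carry information of order $N$, and between-subject contrasts carry information of order $n$. A penalty acts on predictors, and one predictor may contain both kinds of contrast.

We show, for Gaussian linear models, that rescaling a coordinatewise penalty cannot always resolve this conflict, and that the working covariance should be changed instead. We find the exact first-order minimax risk of continuous penalized GEE over orthonormal designs. For growing exchangeable clusters, we find necessary and sufficient conditions for the oracle property when the time-varying predictors are collinear within clusters. Both results point to the square root of the true covariance, and the second leads to a scale near $\sqrt{nN}$. We begin with notation and a review of related results.

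## 2 Penalized GEE for Linear Models

### 2.1 Continuous Penalized Estimators

Suppose that $y_i=X_i\beta+\epsilon_i$ for subjects $i=1,\dots,n$, where the $\epsilon_i$ are independent $\mathrm N_J(0,\Sigma)$ and $\Sigma$ is positive definite. Let $N=nJ$, and let the stacked $N\times d$ design $X$ be nonrandom with full column rank. Call $X$ *orthonormal* if $X^TX=NI$. We write $\Lambda_{\min}$ and $\Lambda_{\max}$ for extreme eigenvalues, $\preceq$ for the positive semidefinite order, and $a_n\ll b_n$ for $a_n/b_n\to0$.

Given a positive definite $J\times J$ working covariance $V$, put

$$
u=\sum_i X_i^TV^{-1}y_i,\quad G=\sum_i X_i^TV^{-1}X_i,\quad C=\sum_i X_i^TV^{-1}\Sigma V^{-1}X_i,\quad F=\sum_i X_i^T\Sigma^{-1}X_i .
$$

Then $u=G\beta+\xi$ with $\xi\sim\mathrm N(0,C)$, and $F$ is the Fisher information. Up to a constant, the criterion (54) of Dziak and Li (2006) has the form

$$
Q(b)=\tfrac12 b^TGb-u^Tb+\sum_{j=1}^d P_j(|b_j|). \tag{1}
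$$

We allow each $P_j$ to be any continuous nondecreasing function with $P_j(0)=0$ that is continuously differentiable on $(0,\infty)$ and has a *threshold* $\tau_j=P_j'(0+)\in[0,\infty]$. The LASSO has $P_j'\equiv\tau_j$. SCAD with scale $k$ and parameters $\lambda$ and $a$ has

$$
P_j'(t)=k\min\{\lambda,\ (a\lambda-t)_+/(a-1)\}.
$$

Both $V$ and the $P_j$ may depend on $X$ and $\Sigma$. Except in Proposition 3.1, they do not depend on $y$.

A *root* of the penalized GEE is a vector $b$ such that

$$
u_j-(Gb)_j=P_j'(|b_j|)\operatorname{sgn}(b_j)\ \text{ if } b_j\ne0,\qquad |u_j-(Gb)_j|\le\tau_j\ \text{ if } b_j=0. \tag{2}
$$

A **continuous PGEE estimator** is a continuous function $\hat\beta(y)$ whose value is always a root, with $\hat\beta(0)=0$. If (1) has a unique minimizer for every $y$, that minimizer qualifies. The definition also covers any other continuous choice among the roots that returns zero at $y=0$.

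### 2.2 Risk Inflation

We measure error by the Mahalanobis loss

$$
L=(\hat\beta-\beta)^TF(\hat\beta-\beta),
$$

which is twice the Kullback-Leibler discrepancy of the fitted model. Generalized least squares on the $s$ truly active predictors has $EL=s$.

To express sparsity, say that $\hat\beta$ has **level** $\alpha$ if $\Pr(\hat\beta\neq0)\le\alpha$ when $\beta=0$. Throughout, $0<\alpha\le1/2$. For a standard normal $Z$, let $\psi(t)=\Pr(|Z|>t)$, and set

$$
z=\psi^{-1}(\alpha/d),\qquad \kappa=\frac{\Lambda_{\max}(\Sigma)}{\Lambda_{\min}(\Sigma)},\qquad K=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}. \tag{3}
$$

With independent errors and orthonormal predictors, not knowing the active set inflates the risk by about $2\log d$ (Foster and George, 1994; Donoho and Johnstone, 1994). Subset selection, which is discontinuous, keeps the inflation of order $\log d$ on every design (Foster and George, 1994). After whitening it therefore does so for every $\Sigma$. We ask how much more a continuous PGEE estimator must pay.

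### 2.3 Earlier Work on the Choice of Weights

The oracle theorems of Dziak and Li (2006) and Wang et al. (2012) keep the cluster sizes bounded and do not track dependence on $\kappa$. Nobari and Gibberd (2024) analyze the LASSO after whitening, which corresponds to $V=\Sigma$.

Li, Cai, and Li (2022) allow large clusters and use a proxy covariance with one tuning constant. When the rows of $X$ are independent with mean zero, the true variance ratio minimizes their bound. They leave the best choice unresolved when the predictors are related to the cluster structure (see their Section 3.4).

Weighting by $\Sigma^{-1/2}$ is not itself new. It is implicit in the multivariate square-root lasso (van de Geer and Stucky, 2016; Molstad, 2022), where it gives a convex problem whose tuning does not depend on $\Sigma$. Our contribution is to show that this weighting is optimal within the class of Section 2.1.

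Zhang (2010) relates continuity of a penalized estimate to convexity of its criterion. The closest lower bound is that of Zhang, Wainwright, and Jordan (2017), who use nearly collinear pairs of columns to defeat all coordinatewise penalties for least squares. We borrow the use of pairs. Their bound needs no level condition, but it does not optimize over weights, and it has neither a $\log d$ factor nor a sharp constant.

Finally, $K$ is a Kantorovich constant, of the kind familiar from the inefficiency of least squares (see Bloomfield and Watson, 1975).

## 3 Choosing the Working Covariance and the Penalty Scale

All proofs are collected in Section 3.6.

### 3.1 The Square-Root Working Covariance

A threshold has to exceed the noise in the scores $u_j$, which is governed by $V^{-1}\Sigma V^{-1}$. The signal in the scores is governed by $V^{-1}$. Suppose we cap the noise by requiring $V^{-1}\Sigma V^{-1}\preceq I$. Then $\Sigma\preceq V^2$. Since the matrix square root preserves order (Bhatia, 1997, Chapter V), it follows that $V^{-1}\preceq\Sigma^{-1/2}$. Under this cap, $V=\Sigma^{1/2}$ gives the most signal in every direction at once.

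The next theorem bounds the resulting risk. It requires $\Sigma$ to be known only up to a factor $\omega$.

**Theorem 3.1** *(Upper bound) Suppose that every column of $X$ has squared length at most $N$, and that $X^TX\succeq\phi NI$ with $\phi>0$. Let $V=\tilde\Sigma^{1/2}$, where $\Sigma\preceq\tilde\Sigma\preceq\omega\Sigma$. Suppose that each $P_j'$ is nonincreasing, with $\tau_j=z\sqrt N$ and Lipschitz constant at most $\eta\Lambda_{\min}(G)$, where $0\le\eta<1$.*

*Then (2) has a unique root, and it is a continuous PGEE estimator of level $\alpha$. If $\beta$ has at most $s$ nonzero entries,*

$$
EL\le\frac{\omega K}{\phi(1-\eta)^2}\left\{s(z+1)^2+\alpha\right\}. \tag{4}
$$

The LASSO has $\eta=0$. For an orthonormal design and $V=\Sigma^{1/2}$, SCAD with $a>2$ and $k=N/\Lambda_{\max}(\Sigma)^{1/2}$ satisfies the Lipschitz condition with $\eta=1/(a-1)$. If $\Sigma$ is an exchangeable correlation matrix with $\rho\geq 0$, this scale is $\sqrt{N\tilde n}$, where $\tilde n=N/\{1+(J-1)\rho\}$ is the effective sample size of Fu (2003).

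### 3.2 A Matching Lower Bound

A continuous estimate cannot jump away from zero, even if a much better root exists elsewhere. The following lemma makes this precise.

**Lemma 3.1** *(Sticking at zero) Partition $\{1,\dots,d\}$ into $\mathcal D$ and a possibly empty set $\mathcal E$. Suppose that*

$$
|u_j|+\left(G_{j\mathcal E}G_{\mathcal E\mathcal E}^{-1}G_{\mathcal Ej}\right)^{1/2}\left(u_{\mathcal E}^TG_{\mathcal E\mathcal E}^{-1}u_{\mathcal E}\right)^{1/2}<\tau_j\quad\text{for all } j\in\mathcal D. \tag{5}
$$

*Then every continuous PGEE estimator has $\hat\beta_{\mathcal D}=0$.*

In the next theorem the design is fixed first, so $V$ and the penalties may be tailored to it.

**Theorem 3.2** *(Lower bound) Let $n\ge2d$, let $s$ be even with $2\le s\le d/2$, and put $z_0=\psi^{-1}(8\alpha/d)$. For every $\Sigma$ there is an orthonormal design on which, for every $V$, every continuous PGEE estimator of level $\alpha$ satisfies*

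$$
\sup_{\|\beta\|_0\le s}EL\ \ge\ Ks\,(z_0-h)^2\{1-2\psi(h)\}\qquad\text{for all }0<h<z_0. \tag{6}
$$

*There is a second orthonormal design on which $K$ can be replaced by $(\kappa+1)/2$ whenever $V$ is proportional to $\Sigma$ or to $I$.*

Let $\mathcal R(V,X)$ be the infimum of $\sup_{\|\beta\|_0\le s}EL$ over all penalties and all continuous PGEE estimators of level $\alpha$ with working covariance $V$.

**Corollary 3.1** *(Exact risk inflation) Let $n$, $d$ and $s$ be as in Theorem 3.2, and let $X$ range over orthonormal designs. As $d/\alpha\to\infty$, uniformly in $\Sigma$, $n$ and $s$,*

$$
\sup_X\inf_V\mathcal R(V,X)\ \sim\ \inf_V\sup_X\mathcal R(V,X)\ \sim\ 2Ks\log(d/\alpha),
$$

*and the LASSO with $V=\Sigma^{1/2}$ attains this value. If $\Sigma$ is fixed and has exactly two distinct eigenvalues, the only fixed $V$ attaining it are the multiples of $\Sigma^{1/2}$.*

Thus continuity costs a factor of about $\sqrt\kappa/4$ when $\kappa$ is large. Using the true covariance raises this to at least about $\kappa/2$. Table 1 gives some values.

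**Table 1: Worst-Case Constants under Exchangeable Correlation**

| $J$ | True $\rho$ | $\kappa$ | Correlation of $\Sigma^{1/2}$ | Constant for $V=\Sigma^{1/2}$ | Lower bound for $V=\Sigma$ or $I$ |
|---|---|---|---|---|---|
| 7 | .3 | 4.0 | .125 | 1.13 | 2.5 |
| 7 | .7 | 17.3 | .311 | 1.60 | 9.2 |
| 20 | .7 | 47.7 | .228 | 2.26 | 24.3 |
| 100 | .7 | 234.3 | .125 | 4.34 | 117.7 |

*Note.* The entries are computed from the formulas and rounded. The square root of an exchangeable matrix is exchangeable, with correlation $(\sqrt\kappa-1)/(\sqrt\kappa+J-1)$. The second row uses the $J$ and $\rho$ of the balanced Gaussian simulations in Dziak and Li (2006).

### 3.3 The Oracle Property with Growing Clusters

One might suspect that only contrived designs are affected. Let us therefore turn to a more conventional setting. Fix $d$, and let $n\to\infty$ and $J=J_n\to\infty$. Let $\Sigma$ be exchangeable, with fixed variance and fixed correlation $\rho\in(0,1)$. Then $\kappa=1+J\rho/(1-\rho)\asymp J$.

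With $\Pi=\mathbf 1\mathbf 1^T/J$, take

$$
V^{-1}=I-\Pi+w\Pi,\qquad w=w_n\in(0,1].
$$

Up to scale, this covers every nonnegative exchangeable working correlation. Independence is $w=1$, the square root is $w=\kappa^{-1/2}$, and the truth is $w=1/\kappa$.

Define the within- and between-subject moment matrices

$$
W=N^{-1}\sum_iX_i^T(I-\Pi)X_i,\qquad B=N^{-1}\sum_iX_i^T\Pi X_i.
$$

**RC 3.1** *$W\to W_\infty$ and $B\to B_\infty$, with $W_\infty+B_\infty$ positive definite and $\ker W=\ker W_\infty$ for all $n$.*

Call predictor $j$ *time-varying* if $(W_\infty)_{jj}>0$.

**RC 3.2** *There is a vector $v\neq0$, supported on the time-varying predictors, with $W_\infty v=0$.*

For example, RC 3.2 holds if the candidates include both age at visit and time since enrollment, because their difference is constant within each subject.

Let $\mathcal A$ be the support of $\beta$. The oracle GEE estimate $\tilde\beta$ has $\tilde\beta_{\mathcal A}=G_{\mathcal A\mathcal A}^{-1}u_{\mathcal A}$ and zeros elsewhere. Let $\Theta(t)$ be the set of all $\beta$, including $0$, whose nonzero entries are at least $t$ in absolute value.

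We say that $\hat\beta$ has the **oracle property at resolution** $t_n$ if $\Pr(\hat\beta=\tilde\beta)\to1$ uniformly on $\Theta(t_n)$. We call the weights **efficient** if, for every nonempty $\mathcal A$, all eigenvalues of $F_{\mathcal A\mathcal A}\operatorname{Cov}(\tilde\beta_{\mathcal A})$ tend to one.

**Theorem 3.3** *(Continuity, selection and efficiency) In this setting assume RC 3.1, fix $a>2$, and put*

$$
t_n^*=\max\left\{\frac1{\sqrt n},\ \frac1{w\sqrt N}\right\}.
$$

*(a) If $t_n^*\ll\lambda_n\ll t_n$, then SCAD with $k_n=Nw\Lambda_{\min}(W+B)$ has a strongly convex criterion. Its unique root is continuous and has the oracle property at resolution $t_n$.*

*(b) Under RC 3.2, no continuous PGEE estimator, with any penalties, selects the true model with probability tending to one uniformly on $\Theta(t_n)$ unless $t_n^*\ll t_n$.*

*(c) The weights are efficient if $w\sqrt J\to0$. Under RC 3.2 this condition is also necessary.*

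*(d) Suppose that RC 3.2 fails and $w=1/\kappa$. Then SCAD with predictor-specific scales $k_j=cG_{jj}$, for a small constant $c>0$, is continuous and has the oracle property at resolution $t_n$ whenever $n^{-1/2}\ll\lambda_n\ll t_n$.*

Part (d) is in the spirit of Pauler (1998), who assigns a separate sample size to each predictor. Part (b) shows that this remedy is insufficient under RC 3.2, since the true correlation gives $t_n^*\asymp\sqrt{J/n}$.

In fact the proof of (b) uses only $\beta=0$ and one multiple of $v$. Suppose that $J\ge n$ and the true correlation is used. Then any continuous PGEE estimator that selects consistently at $\beta=0$ deletes every active predictor at $\beta=v$, with probability tending to one. This happens although $v^TFv\asymp n$, so that the effect is highly significant.

Choosing the SCAD parameters from the data does not remove the difficulty.

**Proposition 3.1** *(Data-driven tuning) Assume RC 3.1 with $W_\infty$ singular. Fix $\beta\ne0$, and suppose that adding some inactive predictor $j$ to $\mathcal A$ raises the rank of $(W_\infty)_{\mathcal A\mathcal A}$. Let $w\sqrt N\to0$, as holds for the true correlation when $J/n\to\infty$. Then, with probability tending to one, no choice of $k,\lambda>0$ and $a>1$, common to all predictors, makes the SCAD criterion convex and $\tilde\beta$ a root.*

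### 3.4 Scaling the Penalty

We can now return to the choice of $k_n$. Under RC 3.2 no method of any kind can select consistently at resolution $O(n^{-1/2})$, because the Kullback-Leibler discrepancy between $\beta=0$ and $\beta=tv$ is of order $nt^2$. SCAD can come arbitrarily close to this limit, and doing so nearly determines its scale.

**Corollary 3.2** *(Penalty scale) In the setting of Section 3.3, assume RC 3.1 and 3.2, fix $a>2$, and let $\ell_n\to\infty$. With $w=(\ell_nJ)^{-1/2}$, SCAD can be tuned to have a convex criterion, efficient weights, and the oracle property at resolution $\ell_n/\sqrt n$. Conversely, any $w_n$, $k_n$ and $\lambda_n$, common to all predictors, that give these three properties satisfy*

$$
\sqrt{nN}/\ell_n\ \ll\ k_n\ \ll\ \sqrt{nN}.
$$

For slowly growing $\ell_n$, the working correlation is about $\sqrt{\ell_n/J}$. It tends to zero, and it requires no estimate of $\rho$.

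### 3.5 Summary

Among continuous PGEE estimators of a given level, the square root of the true covariance is minimax over orthonormal designs. With large exchangeable clusters, a slightly stronger working correlation gives continuity, the oracle property and efficiency together. The corresponding SCAD scale is close to the geometric mean of $n$ and $N$.

These results do not say that the square root is best on every design. They also leave out penalties built from a preliminary fit, such as the adaptive LASSO (Zou, 2006), and preconditioners that mix different subjects (Jia and Rohe, 2015). We have not treated unequal cluster sizes or nonlinear links.

### 3.6 Proofs

#### Proof of Theorem 3.1

Put $\tau=z\sqrt N$ and $c=\eta\Lambda_{\min}(G)$. Each function $P_j(|t|)+ct^2/2$ is convex, and $G-cI$ is positive definite. Hence $Q$ is strongly convex, and (2) characterizes its unique minimizer. The minimizer is Lipschitz in $u$ and vanishes at $u=0$.

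Since $V^{-1}\Sigma V^{-1}\preceq I$, we have $\operatorname{Var}(\xi_j)\le N$. When $\beta=0$, zero is the root unless some $|\xi_j|$ exceeds $\tau$. This has probability at most $d\psi(z)=\alpha$.

Now let $\mathcal A$ be the support of $\beta$, and put $\delta=\hat\beta-\beta$ and $g=u-G\hat\beta$. Then $G\delta=\xi-g$. By (2), $|g_j|\le\tau$ for all $j$, and $g_j\delta_j\ge\tau|\delta_j|-c\delta_j^2$ for $j\notin\mathcal A$. Therefore

$$
\delta^TG\delta\le\sum_{j\in\mathcal A}(|\xi_j|+\tau)|\delta_j|+\sum_{j\notin\mathcal A}(|\xi_j|-\tau)|\delta_j|+c\|\delta\|^2 .
$$

Define $\zeta_j=|\xi_j|+\tau$ for $j\in\mathcal A$, and $\zeta_j=(|\xi_j|-\tau)_+$ otherwise. Since $c\|\delta\|^2\le\eta\,\delta^TG\delta$,

$$
(1-\eta)\,\delta^TG\delta\le\|\zeta\|\,\|\delta\|\le\frac{\|\zeta\|\,\|X\delta\|}{\sqrt{\phi N}}. \tag{7}
$$

If $M$ is symmetric with eigenvalues in $[m_1,m_2]\subset(0,\infty)$, then $M^2+m_1m_2I\preceq(m_1+m_2)M$. The arithmetic-geometric mean inequality then gives the Kantorovich inequality

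$$
(x^Tx)(x^TM^2x)\le\frac{(m_1+m_2)^2}{4m_1m_2}\,(x^TMx)^2.
$$

Apply this with $M=I_n\otimes\Sigma^{-1/2}$ and $x=X\delta$. The constant is $K$, and $x^TM^2x=L$. Monotonicity of the square root gives $\Sigma^{-1/2}\preceq\omega^{1/2}V^{-1}$, so

$$
\|X\delta\|^2L\le\omega K(\delta^TG\delta)^2.
$$

Combining this with (7),

$$
L\le\frac{\omega K}{\phi(1-\eta)^2}\,\frac{\|\zeta\|^2}{N}.
$$

For $j\in\mathcal A$, $E\zeta_j^2\le N(z+1)^2$. The function $\psi$ is log-concave on $[0,\infty)$ with $\psi(0)=1$, so $\psi(z+t)\le\psi(z)\psi(t)$. Thus for $j\notin\mathcal A$,

$$
E\zeta_j^2\le N\int_0^\infty2t\,\psi(z+t)\,dt\le N\psi(z)=N\alpha/d .
$$

Summing over $j$ proves (4). ∎

#### Proof of Lemma 3.1

Fix $y$, and let $T_j$ be the left side of (5). Let $b$ be a root for the data $\theta y$, where $0\le\theta\le1$. Since every $P_j'\ge0$, (2) gives

$$
b_{\mathcal E}^T(\theta u_{\mathcal E}-G_{\mathcal E\mathcal E}b_{\mathcal E}-G_{\mathcal E\mathcal D}b_{\mathcal D})\ge0.
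$$

By Cauchy-Schwarz,

$$
\|G_{\mathcal E\mathcal E}^{1/2}b_{\mathcal E}\|\le\|G_{\mathcal E\mathcal E}^{-1/2}u_{\mathcal E}\|+\|G_{\mathcal E\mathcal E}^{-1/2}G_{\mathcal E\mathcal D}b_{\mathcal D}\|.
$$

Hence there is a constant $c_G$, depending only on $G$, such that

$$
|\theta u_j-(Gb)_j|\le T_j+c_G\|b_{\mathcal D}\|\qquad\text{for all }j\in\mathcal D.
$$

Choose $\varepsilon>0$ so that $T_j+c_G\varepsilon<P_j'(t)$ for all $j\in\mathcal D$ and $0<t\le \varepsilon$. If $0<\|b_{\mathcal D}\|\le \varepsilon$, then (2) fails at any nonzero coordinate in $\mathcal D$. So the continuous function $\theta\mapsto\|\hat\beta_{\mathcal D}(\theta y)\|$ starts at zero and never enters $(0,\varepsilon]$. It is therefore zero at $\theta=1$. ∎

#### Proof of Theorem 3.2 and Corollary 3.1

*The design.* Let $e$ and $f$ be unit eigenvectors of $\Sigma$ for its smallest and largest eigenvalues. Let $o_1,\dots,o_{2d}$ be orthonormal in $\mathbb R^n$. Fix $p\in[0,1]$ and put $q=1-p$. For $l=1,\dots,\lfloor d/2\rfloor$, define

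$$
m_l=\sqrt p\;o_{4l-3}\otimes e+\sqrt q\;o_{4l-2}\otimes f,\qquad m_l'=\sqrt q\;o_{4l-1}\otimes e+\sqrt p\;o_{4l}\otimes f.
$$

The $l$th pair of columns of $X$ is $\sqrt{N/2}\,(m_l\pm m_l')$. If $d$ is odd, the last column is $\sqrt N\,o_{2d}\otimes e$.

For a symmetric $J\times J$ matrix $M$, write $M_e=e^TMe$ and $M_f=f^TMf$. The matrix $\sum_iX_i^TMX_i$ is block diagonal. Each $2\times2$ block has eigenvectors $(1,1)^T$ and $(1,-1)^T$, with respective eigenvalues

$$
N(pM_e+qM_f)\quad\text{and}\quad N(qM_e+pM_f). \tag{8}
$$

Taking $M=I$ shows that $X$ is orthonormal. Taking $M=S:=V^{-1}\Sigma V^{-1}$ shows that the scores of different pairs are independent, and that each score in a pair has variance $\nu^2=N(S_e+S_f)/2$.

*The thresholds.* Let $\nu z_l$ be the smaller of the two thresholds in pair $l$. The event $\hat\beta=0$ requires $|u_j|\le\tau_j$ for all $j$. The level condition therefore gives $1-\alpha\le\prod_l\{1-\psi(z_l)\}$, and so

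$$
\sum_l\psi(z_l)\le-\log(1-\alpha)\le2\alpha.
$$

Thus fewer than $d/4$ pairs have $z_l<z_0$. The number of remaining pairs exceeds $\lfloor d/2\rfloor-d/4\ge s/2-1/2$, so it is at least $s/2$.

*The signal.* On $s/2$ of the remaining pairs, set the coefficients equal to $(t,t)$, where

$$
N\{p(V^{-1})_e+q(V^{-1})_f\}\,t=(z_0-h)\nu.
$$

Set all other coefficients to zero. By (8), both scores in an active pair have mean $(z_0-h)\nu$. With probability at least $1-2\psi(h)$, both are strictly inside their thresholds.

On that event, apply Lemma 3.1 with $\mathcal D$ equal to the pair, noting that $G_{\mathcal D\mathcal E}=0$. Both coefficients are estimated as zero, and the pair contributes $2Nt^2\{p(\Sigma^{-1})_e+q(\Sigma^{-1})_f\}$ to $L$. Since $F$ is block diagonal, the contributions add, and

$$
EL\ge\Phi\,s(z_0-h)^2\{1-2\psi(h)\},\qquad \Phi=\frac{(S_e+S_f)\{p(\Sigma^{-1})_e+q(\Sigma^{-1})_f\}}{2\{p(V^{-1})_e+q(V^{-1})_f\}^2}. \tag{9}
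$$

Using $(t,-t)$ instead gives the same bound with $p$ and $q$ exchanged.

*The constant.* Rescaling $\Sigma$ or $V$ leaves $\Phi$ unchanged, so assume $\Lambda_{\min}(\Sigma)=1$. Put $g_1=(V^{-1})_e$ and $g_2=\sqrt\kappa\,(V^{-1})_f$.

By Cauchy-Schwarz, $S_e(\Sigma^{-1})_e\ge(V^{-1})_e^2$, and likewise for $f$. So $S_e\ge g_1^2$ and $S_f\ge g_2^2$, with equality only if $e$ and $f$, respectively, are eigenvectors of $V$.

Choose $p=1/(1+\sqrt\kappa)$. Then $p+q/\kappa=\kappa^{-1/2}$, and

$$
\Phi\ge\frac{(1+\sqrt\kappa)^2}{2\sqrt\kappa}\cdot\frac{g_1^2+g_2^2}{(g_1+g_2)^2}\ge K. \tag{10}
$$

This proves (6).

For the second design take $p=0$. If $V=\Sigma$, (9) gives $\Phi=(\kappa+1)/2$. If $V=I$, the exchanged version of (9) gives the same value.

*The corollary.* Use (6) with $h=\sqrt{z_0}$, and (4) with $\omega=\phi=1$ and $\eta=0$. The bounds agree to first order, because $z^2\sim z_0^2\sim2\log(d/\alpha)$.

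A fixed $V$ can attain the limit only if (10) holds with equality for every choice of $e$ and $f$. Every such $e$ and $f$ must then be eigenvectors of $V$, with $g_1=g_2$. When the two extreme eigenspaces span $\mathbb R^J$, this means $V\propto\Sigma^{1/2}$. ∎

#### Proof of Theorem 3.3

Rescaling by a fixed constant, assume $\Sigma=I-\Pi+\kappa\Pi$. Then

$$
G=N(W+wB),\qquad C=N(W+w^2\kappa B),\qquad F=N(W+B/\kappa).
$$

Put $\nu_n=\{N(1+w^2\kappa)\}^{1/2}$. Then $\xi=O_p(\nu_n)$ and $\nu_n\asymp Nwt_n^*$.

Let $\mathcal D$ be the set of time-varying predictors and $\mathcal E$ its complement. By RC 3.1 and positive semidefiniteness, the rows of $W$ indexed by $\mathcal E$ vanish. Also, each principal submatrix of $W$ has the same kernel as its limit, so its pseudoinverse converges.

*(a)* Since $G\succeq k_nI$ and $a>2$, the criterion is strongly convex, as in the proof of Theorem 3.1. It suffices to show that $\tilde\beta$ is a root with probability tending to one.

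First,

$$
\tilde\beta_{\mathcal A}-\beta_{\mathcal A}=G_{\mathcal A\mathcal A}^{-1}\xi_{\mathcal A}=O_p(\nu_n/k_n)=O_p(t_n^*).
$$

So all active estimates exceed $a\lambda_n$ in absolute value with probability tending to one, and then (2) holds on $\mathcal A$.

For $j\notin\mathcal A$, we have $u_j-(G\tilde\beta)_j=r^T\xi$. Here $r$ minimizes $r^TGr$ among vectors supported on $\mathcal A\cup\{j\}$ with $r_j=1$. We claim that $r$ is bounded.

Let $r_0$ be the shortest minimizer of $r^TWr$ over the same set. It converges, because the pseudoinverse of $W_{\mathcal A\mathcal A}$ does. By definition,

$$
r^TWr+w\,r^TBr\le r_0^TWr_0+w\,r_0^TBr_0,\qquad r^TWr\ge r_0^TWr_0.
$$

These give $r^TBr\le r_0^TBr_0$ and $r^TWr\le r_0^T(W+B)r_0$, which proves the claim.

Hence $r^T\xi=O_p(\nu_n)=o_p(k_n\lambda_n)$, and (2) holds at $j$ with probability tending to one. The law of $\xi$ does not depend on $\beta$, and there are finitely many supports, so the convergence is uniform.

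*(b)* Suppose that selection is consistent and that $t_n=O(t_n^*)$ along a subsequence. Consistency at $\beta=0$ requires $\Pr(|\xi_j|\le\tau_j)\to1$, so

$$
\tau_j/\sqrt{C_{jj}}\to\infty\quad\text{for all }j. \tag{11}
$$

Scale $v$ so that its smallest nonzero entry has absolute value one, and take $\beta=t_nv$. We check (5) for $j\in\mathcal D$.

Since $Wv=0$ and $B\succeq0$,

$$
|(G\beta)_j|=Nwt_n|(Bv)_j|=O(\nu_nB_{jj}^{1/2}).
$$

Since the rows of $W$ in $\mathcal E$ vanish, $G_{j\mathcal E}G_{\mathcal E\mathcal E}^{-1}G_{\mathcal Ej}\le NwB_{jj}$ and $C_{\mathcal E\mathcal E}=w\kappa G_{\mathcal E\mathcal E}$. The latter gives

$$
u_{\mathcal E}^TG_{\mathcal E\mathcal E}^{-1}u_{\mathcal E}\le2\beta^TG\beta+2\xi_{\mathcal E}^TG_{\mathcal E\mathcal E}^{-1}\xi_{\mathcal E}=O(Nwt_n^2)+O_p(w\kappa)=O_p(Nwt_n^{*2}).
$$

So the left side of (5) is at most $|\xi_j|+O_p(\nu_nB_{jj}^{1/2})$.

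For $j\in\mathcal D$, $W_{jj}$ is bounded away from zero and $B_{jj}$ is bounded. Thus $\nu_n^2B_{jj}=O(C_{jj})$. By (11), condition (5) holds with probability tending to one along the subsequence. Lemma 3.1 then gives $\hat\beta_{\mathcal D}=0$, although $\beta$ is nonzero and supported in $\mathcal D$. This contradicts consistency.

*(c)* Choose coordinates in which $(W+B)_{\mathcal A\mathcal A}=I$ and $W_{\mathcal A\mathcal A}$ is diagonal. Each diagonal entry $\pi\in[0,1]$ is either zero or bounded away from zero. In these coordinates $\operatorname{Cov}(\tilde\beta_{\mathcal A})$ is diagonal, with entries

$$
\frac{\pi+w^2\kappa(1-\pi)}{N\{\pi+w(1-\pi)\}^2}=O(\kappa/N)=O(1/n). \tag{12}
$$

Multiplying by $N\{\pi+(1-\pi)/\kappa\}$, the eigenvalues of $F_{\mathcal A\mathcal A}\operatorname{Cov}(\tilde\beta_{\mathcal A})$ are

$$
1+\frac{\pi(1-\pi)\left(w\sqrt\kappa-1/\sqrt\kappa\right)^2}{\{\pi+w(1-\pi)\}^2}. \tag{13}
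$$

They tend to one if $w\sqrt\kappa\to0$.

Under RC 3.2, $v^TB_\infty v>0$, so some time-varying $j$ has $(B_\infty)_{jj}>0$. For $\mathcal A=\{j\}$, $\pi$ has a limit in $(0,1)$. Then (13) tends to one only if $w\sqrt\kappa\to0$.

*(d)* Now $(W_\infty)_{\mathcal D\mathcal D}$ is positive definite. We have $G\succeq\frac N2\{W+w(W+B)\}$, while $G_{jj}=O(N)$ on $\mathcal D$ and $G_{jj}=O(Nw)$ on $\mathcal E$. Hence $G\succeq c\operatorname{diag}(G)$ for some constant $c>0$, and the criterion with $k_j=cG_{jj}$ is strongly convex.

Here $C=G$, and $\Lambda_{\min}(G)$ is at least of order $n$. Each inactive score at $\tilde\beta$ has variance at most $G_{jj}$, so it is $o_p(k_j\lambda_n)$. By (12), the active estimates exceed $a\lambda_n$ in absolute value with probability tending to one. We conclude as in (a). ∎

#### Proof of Proposition 3.1 and Corollary 3.2

On the open set where every $|b_j|$ lies in $(\lambda,a\lambda)$, the SCAD criterion has Hessian $G-kI/(a-1)$. Since $W$ is singular, convexity requires

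$$
k/(a-1)\le\Lambda_{\min}(G)=O(Nw). \tag{14}
$$

The active entries of $\tilde\beta$ are almost surely nonzero, and $u_l-(G\tilde\beta)_l=0$ for $l\in\mathcal A$. So $\tilde\beta$ can be a root only if

$$
a\lambda\le|\tilde\beta_l|\quad\text{for all }l\in\mathcal A. \tag{15}
$$

For the proposition, fix $l\in\mathcal A$. By (12), (14) and (15), any admissible choice of the parameters satisfies

$$
k\lambda\le\Lambda_{\min}(G)|\tilde\beta_l|=O_p(Nw)=o_p(\sqrt N).
$$

This bound does not depend on the choice. On the other hand, the inactive score $r^T\xi$ is normal with variance at least $Nr^TWr\ge Nr_0^TWr_0$. The rank condition says that $r_0^TWr_0$ has a positive limit. Therefore $|r^T\xi|$ exceeds the bound on $k\lambda$ with probability tending to one, and (2) fails at $j$.

For the corollary, the choice $w=(\ell_nJ)^{-1/2}$ gives $w\sqrt J\to0$ and, for large $n$, $t_n^*=\sqrt{\ell_n/n}\ll\ell_n/\sqrt n$. Parts (a) and (c) of Theorem 3.3 apply.

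Conversely, efficiency forces $w\ll J^{-1/2}$, so (14) gives $k_n\ll N/\sqrt J=\sqrt{nN}$. Applying (11) to a time-varying predictor gives $k_n\lambda_n\gg\sqrt N$. Finally, take a single active coefficient equal to $\ell_n/\sqrt n$. Then (12) and (15) give $\lambda_n=O(\ell_n/\sqrt n)$. Hence $k_n\gg\sqrt{nN}/\ell_n$. ∎
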